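# BERNOULLI BANDITS—ONE STRATEGY FOR ALL NONINCREASING DISCOUNT SEQUENCES

Claude

*Autonomous unpublished manuscript*

> Finitely many Bernoulli arms have parameters with a known joint prior. A success at stage $m$ is worth $\alpha_m$, where $(\alpha_1,\alpha_2,\cdots)$ is nonincreasing and summable but is not known to the experimenter. We show that a single randomized strategy has Bayes regret at most $e$ times the minimum for all such sequences at once. When the number of arms is unrestricted, $e$ is best possible, even for independent arms and geometric sequences. For independent arms, a strategy assembled from Gittins index rules attains the factor $e$ for all mixtures of geometric sequences and the factor $3.59$ for all nonincreasing sequences. For one unknown arm and one known arm the best possible factor is $e/(e-1)$. It is attained by an explicit rule based on finite horizon break-even values. For nonrandomized strategies the two sharp constants become $4$ and $2$.

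**1. Introduction.** There are $k$ arms, and a pull of arm $i$ yields a success with probability $\rho_i$. The vector $(\rho_1,\cdots,\rho_k)$ has a known prior distribution, under which its coordinates may be dependent. Given this vector, the outcomes of all pulls are independent. One arm is pulled at each stage.

A *nonrandomized strategy* assigns an arm to each finite history. A *strategy* is a probability mixture of nonrandomized strategies. A *discount sequence* $\mathbf A=(\alpha_1,\alpha_2,\cdots)$ is nonnegative, nonincreasing and summable, and we write $\gamma_m=\sum_{j\ge m}\alpha_j$.

Put $\rho^*=\max_i\rho_i$. If $\tau$ pulls arm $I_m$ at stage $m$, its expected loss at that stage is $\ell_m(\tau)=E(\rho^*-\rho_{I_m})$. Its *regret* and the *minimal regret* are

$$D(\tau,\mathbf A)=\sum_{m=1}^\infty\alpha_m\ell_m(\tau),\qquad D(\mathbf A)=\inf_\tau D(\tau,\mathbf A).$$

Minimizing regret is the same as maximizing the expected discounted number of successes.

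Two kinds of discount sequence have special notation. For real $x\ge0$, the *uniform* sequence $\mathbf U_x=(1,\cdots,1,x-\lfloor x\rfloor,0,\cdots)$ has sum $x$. We abbreviate $D(\tau,\mathbf U_x)$ and $D(\mathbf U_x)$ to $D_x(\tau)$ and $D_x$. For $\mu\ge1$, the *geometric* sequence $\mathbf G_\mu=(1,\beta,\beta^2,\cdots)$, with $\beta=1-1/\mu$, has sum $\mu$.

The form of an optimal strategy depends strongly on $\mathbf A$. Berry and Fristedt (1979) call $\mathbf A$ *regular* if $\gamma_m\gamma_{m+2}\le\gamma_{m+1}^2$ for all $m$. They show that exactly these sequences make every problem with one known and one unknown arm a stopping problem. The index theorem of Gittins and Jones (1974) solves the problem for independent arms and geometric sequences, and it extends to no other regular sequence (Berry and Fristedt, 1985, Chapter 6). Yet $\mathbf A$ is seldom known. In a clinical trial, for instance, it describes the number of patients who will ever be treated. We ask how much this ignorance must cost.

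DEFINITION 1.1. A strategy $\tau$ is *$c$-universal* for a given prior if $D(\tau,\mathbf A)\le cD(\mathbf A)$ for every discount sequence $\mathbf A$.

PROPOSITION 1.1. *A strategy $\tau$ is $c$-universal if and only if $D_n(\tau)\le cD_n$ for $n=1,2,\cdots$. In that case*

$$D(\tau,\mathbf A)\le c\sum_{n=1}^\infty(\alpha_n-\alpha_{n+1})D_n\le cD(\mathbf A).\tag{1.1}$$

PROOF. We have $\mathbf A=\sum_n(\alpha_n-\alpha_{n+1})\mathbf U_n$ with nonnegative coefficients, and the regret of each strategy is linear in $\mathbf A$. □

When $\alpha_1=1$, let $H$ be a random horizon with $P(H\ge m)=\alpha_m$. The sum in (1.1) is then the minimal regret of an experimenter who is told the value of $H$ in advance.

In Section 2 we show that every prior admits an $e$-universal strategy (Theorem 2.2). Section 3 shows that no smaller constant serves for all $k$ (Theorem 3.1). Section 4 treats independent arms by means of index rules. It includes a polynomial time construction for use when a bound on the horizon is given. In Section 5 we return to the setting of Berry and Fristedt (1979), where the best constant is

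$$\kappa=\frac e{e-1}=1.58\cdots.$$

Two questions are not settled here. One is the best constant for a fixed number $k\ge2$ of unknown arms. The other is whether index rules can attain $e$ for every discount sequence.

The closest earlier result is that of Sellke and Valiant (2026), who prove a conjecture of Guha and Munagala (2014). For independent arms and every discount sequence, Thompson sampling makes at most twice the minimal expected discounted number of *mistakes*, that is, pulls of an arm other than the best. This criterion ignores the size of a mistake, and the conclusion fails for regret. Suppose $\rho_1=\frac12$ and $\rho_2$ is equally likely to be $0$ or $\frac12+\delta$. Then Thompson sampling has $\ell_1\ge\frac18$, whereas $D_1\le\delta/2$.

Guha and Munagala (2013) obtain half the optimal *payoff* for a known horizon. Goel, Khanna and Null (2009) announced a constant fraction of the optimal payoff for all horizons at once, using index rules in phases. (Guha, 2026, reports that the preprint was later withdrawn.) Bounds on payoff do not control regret, which is typically a vanishing fraction of the payoff. For regret there are asymptotic results and rates, such as those of Lai (1987), Kaufmann (2018), Besson and Kaufmann (2018), and Farias and Gutin (2022). We know of no earlier determination of the factor that can be guaranteed for every prior and every horizon.

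The constants themselves are familiar in the analysis of online algorithms, from which we borrow. The pair $(e,4)$ belongs to online bidding (Chrobak, Kenyon, Noga and Young, 2008). The pair $(\kappa,2)$ belongs to the rent-or-buy problem (Karlin, Manasse, McGeoch and Owicki, 1994). Lotker, Patt-Shamir and Rawitz (2012) obtain $e$ and $\kappa$ for rent-or-buy problems with many options.

**2. Universal strategies for many arms.** We build strategies from others by two operations, freezing and restarting.

DEFINITION 2.1. For nonrandomized $\tau$, the *frozen* strategy $\tau^{[u]}$ follows $\tau$ through stage $u$ and thereafter repeats the arm pulled at stage $u$. Put $\tau^{[\infty]}=\tau$. A *family* is a nonempty set $\mathcal T$ of nonrandomized strategies that is closed under freezing. Its *envelope* is

$$F(x)=\min_{\tau\in\mathcal T}D_x(\tau),\qquad x\ge0.$$

The minimum exists because only finitely many behaviors are possible through stage $\lceil x\rceil$. Clearly $\ell_m(\tau^{[u]})=\ell_{m\wedge u}(\tau)$.

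LEMMA 2.1. *Let $\mathcal T$ be a family and let $x>0$. There is a $\tau\in\mathcal T$, frozen by stage $\lceil x\rceil$, such that, for all $z>0$ and all $\mathbf A$,*

$$D(\tau,\mathbf A)\le zF(x)\quad\text{whenever }\alpha_1\le z\text{ and }\gamma_1\le zx.\tag{2.1}$$

*Moreover, there is a finite measure $\nu$ on $(0,\infty]$ for which*

$$F(x)=\int(x\wedge c)\,\nu(dc),\qquad x\ge0.\tag{2.2}$$

PROOF. Let $\tau_0$ attain $F(x)$, and let $u$ minimize $\ell_u(\tau_0)$ over $u\le\lceil x\rceil$. Put

$$\tau=\tau_0^{[u]},\qquad b=\ell_u(\tau_0),\qquad a=\sum_{m<u}(\ell_m(\tau_0)-b)\ge0.$$

The function $D_t(\tau)-bt$ is nondecreasing in $t$ and equals $a$ for $t\ge u-1$. Hence $D_t(\tau)\le a+bt$ for all $t$. Also $a+bx=D_x(\tau)\le D_x(\tau_0)$, so that $a+bx=F(x)$. Consequently

$$D(\tau,\mathbf A)\le\sum_n(\alpha_n-\alpha_{n+1})(a+bn)=a\alpha_1+b\gamma_1,$$

which gives (2.1).

The line $a+bt$ lies above $F$ and touches it at $x$. Since $x$ is arbitrary, $F$ is concave. It is also nondecreasing, with $0\le F(x)\le x$. Thus (2.2) holds with $\nu((x,\infty])$ equal to the right derivative of $F$ at $x$. □

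DEFINITION 2.2. Divide the stages into nonrandom intervals. On each interval follow a member of $\mathcal T$ from its beginning, ignoring all earlier observations. The result is a *concatenation*. A nonrandomized strategy is *composed from* $\mathcal T$ if, through each stage, it agrees with some concatenation.

Outcomes are independent given the parameters. So if $\tau$ is used on an interval, the expected loss at the $m$th stage of that interval is $\ell_m(\tau)$.

THEOREM 2.1. *For every prior and every family $\mathcal T$, there is a mixture $\tau^*$ of strategies composed from $\mathcal T$ such that*

$$D_n(\tau^*)\le e\,F\!\left(\frac n{e-1}\right),\qquad n=1,2,\cdots.\tag{2.3}$$

REMARK. With $F(n)$ on the right, (2.3) is the usual online bidding bound. The smaller argument improves the constant obtained in Section 4.

PROOF. Part I, a horizon with known distribution. Let $H$ take values in $\{1,\cdots,N\}$ and put $\alpha_m=P(H\ge m)$. We find a concatenation $\tau$ with

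$$D(\tau,\mathbf A)\le e\,EF\!\left(\frac H{e-1}\right).\tag{2.4}$$

For $y>0$ let

$$I(y)=\{m:y<\alpha_m\le ey\},\qquad\Gamma(y)=\sum_{m\in I(y)}\alpha_m.$$

Fix $w\in[0,1)$. As $j$ ranges over the integers, the nonempty sets $I(e^{j+w})$ divide the stages of positive weight into intervals. On such an interval $I(y)$, use the strategy of Lemma 2.1 for $x=\Gamma(y)/(ey)$. By (2.1), this interval contributes at most $eyF(\Gamma(y)/(ey))$ to the regret. Summing over $j$ and averaging over $w$ amounts to integrating against $dy/y$. So for some $w$ the regret is at most

$$e\int_0^\infty F\!\left(\frac{\Gamma(y)}{ey}\right)dy.$$

In view of (2.2), it remains to prove

$$\int_0^\infty\left(c\wedge\frac{\Gamma(y)}{ey}\right)dy\le E\left(c\wedge\frac H{e-1}\right)\tag{2.5}$$

for $0<c<\infty$. The case $c=\infty$ then follows by monotone convergence.

Put $y_0=P(H>(e-1)c)$. Bound the integrand by $c$ for $y\le y_0$ and by $\Gamma(y)/(ey)$ for $y>y_0$. The left side of (2.5) is then at most

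$$cy_0+\sum_{m:\,\alpha_m>y_0}\frac{\alpha_m}e\left(1\wedge\log\frac{\alpha_m}{y_0}\right).$$

Since $1\wedge z\le\kappa(1-e^{-z})$ for $0\le z\le\infty$, this is at most

$$cy_0+\frac1{e-1}\sum_m(\alpha_m-y_0)^+.$$

Now $(\alpha_m-y_0)^+=P(m\le H\le(e-1)c)$, so the last sum equals $E[H;\,H\le(e-1)c]$. This proves (2.5), and hence (2.4).

Part II, all horizons. Fix $N$ and consider the following finite game. One player chooses the behavior through stage $N$ of a concatenation $\tau$. The other chooses $n\le N$ and receives $D_n(\tau)-eF(n/(e-1))$. By Part I, every mixed choice of $n$ has a reply for which the expected payment is nonpositive. The minimax theorem therefore gives a mixture $P_N$ of concatenations that satisfies (2.3) for all $n\le N$.

The nonrandomized strategies form a countable product of finite sets, which is compact and metrizable. Those composed from $\mathcal T$ form a closed subset, and each $D_n(\cdot)$ is continuous. Any weak limit point of $(P_N)$ can be taken for $\tau^*$. □

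THEOREM 2.2. *For any finite number of Bernoulli arms and any joint prior there is an $e$-universal strategy. It can be chosen so that $D_n(\tau)\le eD_{n/(e-1)}$ for all $n$. There is also a nonrandomized $4$-universal strategy.*

PROOF. For the first two assertions, apply Theorem 2.1 to the family of all nonrandomized strategies, and then use Proposition 1.1.

For the third we use the doubling rule of online bidding. If $D_1=0$, some arm is almost surely best and we always pull it. Otherwise, for $x>0$ let $n(x)=\sup\{n\ge0:D_n\le x\}$. Choose a nonrandomized $\tau_x$ with $D_n(\tau_x)\le x$ for all finite $n\le n(x)$. When $n(x)=\infty$, a limit point of finite horizon optimal strategies will do.

For the integers $j$ in increasing order, follow $\tau_{2^j}$ from its beginning for $n(2^j)$ stages. The runs with $2^j<D_1$ are empty. Given $n$, let $J$ be least with $2^J\ge D_n$. Stage $n$ falls in run $J$ or an earlier run. Hence the regret through stage $n$ is at most $\sum_{j\le J}2^j<4D_n$. □

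REMARK. Replacing $2^j$ by $e^{j+w}$, with $w$ uniform on $[0,1)$, gives an explicit $e$-universal strategy. The first of these numbers that is at least $D_n$ has mean $(e-1)D_n$, and adding its predecessors multiplies it by $\kappa$.

REMARK. This section uses only that there are finitely many actions and outcomes, that outcomes are conditionally independent with laws determined by the action and a fixed parameter, and that losses lie in $[0,1]$. Its results hold for every Bayesian decision problem of that kind.

**3. The constants $e$ and $4$ cannot be reduced.** The strategies of Section 2 discard data, so one might expect that a more careful strategy would have a smaller constant. The next theorem rules this out. In the bandits used to prove it, each discount factor calls for a different arm, and experience with one arm says nothing about another.

THEOREM 3.1. *Let $c<e$. There is a bandit with finitely many independent arms, each having a two-point prior, in which every strategy $\tau$ has $D(\tau,\mathbf G_\mu)>cD(\mathbf G_\mu)$ for some $\mu$. For nonrandomized strategies the same holds with any $c<4$.*

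PROOF. Part I, the bandit. Fix $q>1$, $k\ge3$ and $\delta\in(0,1)$. For $j=1,\cdots,k$ put

$$x_j=q^j,\qquad X=x_1+\cdots+x_k,\qquad t_j=(X/\delta^2)^j.$$

Put $y_j=\delta/t_j$ for $j<k$, and $y_k=0$. For small $\eta>0$, let $\rho_j=0$ with probability $\eta x_j$, in which case we call arm $j$ *null*. Otherwise let $\rho_j=1-\eta^2y_j$. Write $\mathbf A_i=\mathbf G_{t_i/\eta}$. The $O$-terms below refer to $\eta\to0$ and are uniform over strategies.

Consider the strategy that tries the arms once each, beginning with arm $i$, and keeps the first one that succeeds. Bound its loss at each stage by $1-\rho_{I_m}$. The first trial fails with probability $O(\eta)$. So, under $\mathbf A_i$, trials of null arms contribute at most $\eta x_i+O(\eta^2)$, and pulls of nonnull arms contribute at most $\eta y_it_i+O(\eta^2)$. The event that all $k$ trials fail contributes $O(\eta^{k-1})$. Thus

$$D(\mathbf A_i)\le(1+\delta)\eta x_i+O(\eta^2).\tag{3.1}$$

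Part II, a lower bound for any strategy. Let $\tau$ be nonrandomized, and let $j_1,j_2,\cdots$ be the arms it pulls if it sees only successes. Let $s_1<\cdots<s_r=k$ be the successive record values of this sequence, with $k$ appended if necessary. Define

$$C_i=x_{s_1}+\cdots+x_{s_l},\quad\text{where $l$ is least with }s_l\ge i.$$

Put $n_i=\lceil\delta t_i/\eta\rceil$. The first $n_i$ terms of $\mathbf A_i$ are at least $1-\delta$.

We use $k+1$ disjoint events. With probability $1-O(\eta)$, no arm is null and the first $n_k$ outcomes of every arm are successes. The loss at each stage $m\le n_k$ is then $\eta^2y_{j_m}$. With probability $\eta x_j(1-O(\eta))$, arm $j$ alone is null and the first $n_k$ outcomes of every other arm are successes. If $j$ occurs among $j_1,\cdots,j_{n_k}$, then on this event $\tau$ pulls it at its first occurrence and loses $1-O(\eta^2)$. Therefore

$$D(\tau,\mathbf A_i)\ge(1-\delta-O(\eta))\Big[\eta\sum_{j\in\{j_1,\cdots,j_{n_i}\}}x_j+\eta^2\sum_{m\le n_i}y_{j_m}\Big].$$

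If $j_m\ge i$ for some $m\le n_i$, the first sum is at least $C_i$. If not, the second term in brackets is at least $\eta^2n_iy_{i-1}\ge\eta X\ge\eta C_i$. In both cases

$$D(\tau,\mathbf A_i)\ge(1-\delta-O(\eta))\,\eta C_i.\tag{3.2}$$

Part III, the ratios $C_i/x_i$. What remains is the lower bound for online bidding (Chrobak et al., 2008), of which we include a proof. With $s_0=0$, the inequality $e^z\ge ez$ gives

$$\frac1k\sum_{i=1}^k\frac{C_i}{x_i}=\frac1k\sum_{l=1}^r\frac{q^{s_l-s_{l-1}}-q^{s_l-k}}{q-1}\ge\frac{e\log q}{q-1}-\frac q{k(q-1)^2}.\tag{3.3}$$

Given $c<e$, choose $q$ near $1$ and then $k$ large, so that the right side exceeds $c$. Inequalities (3.2) and (3.3) persist under mixing, with $EC_i$ in place of $C_i$. Taking $\delta$ and then $\eta$ small, and using (3.1), proves the first assertion.

For the second, fix $c<c_1<4$ and choose $q$ with $c_2=c_1q<4$. Suppose $C_i\le c_1x_i$ for all $i$. Put $S_l=x_{s_1}+\cdots+x_{s_l}$ and $S_0=0$. Taking $i=1$ gives $S_1\le c_2$. Taking $i=s_l+1$ gives $S_{l+1}\le c_2(S_l-S_{l-1})$ for $1\le l<r$. The ratios $z_l=S_{l+1}/S_l$ therefore satisfy $z_1\le c_2$ and

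$$1<z_l\le c_2(1-1/z_{l-1})\le(c_2/4)z_{l-1}.$$

It follows that $r$, and hence $S_r$, is bounded in terms of $c_2$ alone. But $S_r\ge q^k$. So for large $k$ every nonrandomized strategy has $C_i>c_1x_i$ for some $i$, and we conclude as before. □

REMARK. By Theorem 2.2 and (1.1), $D(\mathbf A)$ is at most $e$ times $\sum_n(\alpha_n-\alpha_{n+1})D_n$. Taking $\mathbf A=\sum_i\mathbf A_i/x_i$ above shows that this bound is also sharp. In the worst case, then, knowing the distribution of the horizon is no better than knowing nothing about it.

**4. Independent arms and index rules.** Theorem 2.2 draws on finite horizon optimal strategies, and dynamic programming for these takes time exponential in $k$. For independent arms we can draw on index rules instead.

The theorem of Gittins and Jones (1974) concerns independent Markov arms with bounded rewards, each of which changes state only when pulled. It says that, for geometric discounting, it is optimal always to pull an arm of largest index. The index of a Bernoulli arm is its break-even value against a known arm, and so involves that arm alone. Let $\pi_\mu$ denote this rule for $\mathbf G_\mu$, with ties broken in a fixed way.

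Two lemmas connect geometric sequences with other sequences. Neither requires independence.

LEMMA 4.1. *Suppose that $\mathbf A$ is regular, with $\alpha_1=1$ and $\gamma_1=\mu$. For each nonrandomized $\tau$, some mixture $\tau'$ of the strategies $\tau^{[u]}$ has $D(\tau',\mathbf G_\mu)=D(\tau,\mathbf A)$. Hence $D(\mathbf G_\mu)\le D(\mathbf A)$. If $\mathbf A=\mathbf U_n$, only $u\le n$ are needed.*

PROOF. If $\mu=1$ then $\mathbf A=\mathbf G_1$. Otherwise let $\beta=1-1/\mu$ and $S_m=\gamma_m/(\mu\beta^{m-1})$. Regularity gives $\gamma_{m+1}\le(\gamma_2/\gamma_1)\gamma_m=\beta\gamma_m$. So $1=S_1\ge S_2\ge\cdots$.

Freeze $\tau$ at an independent stage $M\le\infty$ with $P(M\ge m)=S_m$. In the regret under $\mathbf G_\mu$, the coefficient of $\ell_m(\tau)$ is

$$\beta^{m-1}S_{m+1}+\mu\beta^{m-1}(S_m-S_{m+1})=\mu\beta^{m-1}S_m-\mu\beta^mS_{m+1}=\alpha_m.$$

For $\mathbf U_n$ we have $S_{n+1}=0$. □

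LEMMA 4.2. *Let $\psi(z)=z/(1-e^{-z})$. If $\pi$ belongs to a family with envelope $F$, then*

$$F(x)\le\psi(x/\mu)\,D(\pi,\mathbf G_\mu),\qquad x>0,\ \mu\ge1.$$

PROOF. Let $H$ be geometric on $\{1,2,\cdots\}$ with mean $\mu$. Then

$$D(\pi,\mathbf G_\mu)=ED_H(\pi)\ge EF(H).\tag{4.1}$$

Put $f(c)=E(H-c)^+$. Lack of memory gives $f(c)\le\mu P(H>c)=-\mu f'(c)$ for almost all $c$. Hence $f(c)\le\mu e^{-c/\mu}$, that is, $E(H\wedge c)\ge\mu(1-e^{-c/\mu})$.

Since $\psi$ is increasing, considering $c\le x$ and $c>x$ separately shows that

$$x\wedge c\le\psi(x/\mu)\,\mu(1-e^{-c/\mu})\le\psi(x/\mu)\,E(H\wedge c).$$

Integrate with respect to $\nu$, using (2.2), and apply (4.1). □

The first consequence concerns a known regular sequence. The index theorem fails for such sequences, but one index rule followed by a permanent choice of arm comes within the factor $\kappa$.

THEOREM 4.1. *Suppose that the arms are independent and that $\mathbf A$ is regular and not identically $0$. Put $\mu=\gamma_1/\alpha_1$. For some nonrandom $u\le\lceil\mu\rceil$,*

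$$D(\pi_\mu^{[u]},\mathbf A)\le\kappa D(\mathbf A).$$

PROOF. We may take $\alpha_1=1$. Apply Lemma 2.1, with $x=\mu$, to the family consisting of $\pi_\mu$ and its frozen versions. The resulting strategy has regret at most $F(\mu)$. By Lemmas 4.2 and 4.1, $F(\mu)\le\psi(1)D(\mathbf G_\mu)\le\kappa D(\mathbf A)$. □

Call $\mathbf A$ a *mixture of geometric sequences* if $\alpha_m=\int_{[0,1)}\beta^{m-1}Q(d\beta)$ for some finite measure $Q$. Examples are $\alpha_m=m^{-p}$ with $p>1$, and $(1,\theta\beta,\theta\beta^2,\cdots)$ with $0\le\theta\le1$.

THEOREM 4.2. *Suppose that the arms are independent. Let $\mathcal T$ consist of the index rules $\pi_\mu$, $\mu\ge1$, and their frozen versions. There is a single mixture $\tau^*$ of strategies composed from $\mathcal T$ such that*

(i) *$D(\tau^*,\mathbf A)\le eD(\mathbf A)$ whenever $\mathbf A$ is a mixture of geometric sequences;*

(ii) *$D(\tau^*,\mathbf A)\le3.59\,D(\mathbf A)$ for every discount sequence $\mathbf A$.*

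REMARK. By Theorem 3.1, no strategy of any kind can guarantee a smaller constant in (i) for all $k$.

PROOF. Take $\tau^*$ from Theorem 2.1. Then $D_n(\tau^*)\le eF(n)$. By (4.1) with $\pi=\pi_\mu$, it follows that $D(\tau^*,\mathbf G_\mu)\le eD(\tau,\mathbf G_\mu)$ for every $\mu$ and every strategy $\tau$. Integrating with respect to $Q$ gives (i).

Since $\mathbf U_n$ is regular, Lemmas 4.2 and 4.1 with $\mu=n$ give

$$D_n(\tau^*)\le eF\!\left(\frac n{e-1}\right)\le e\,\psi\!\left(\frac1{e-1}\right)D(\mathbf G_n)\le3.59\,D_n.$$

Now (ii) follows from Proposition 1.1. □

THEOREM 4.3. *Suppose that the arms are independent. Let an integer $N$ be given, together with $E\rho^*$ and the first $N+1$ moments of each $\rho_i$, all rational. In time polynomial in $N$ and the length of these data, one can compute a strategy $\tau$ such that $D(\tau,\mathbf A)\le3.59\,D(\mathbf A)$ for every discount sequence with $\alpha_{N+1}=0$.*

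PROOF. Stop updating the posterior of an arm after its $N$th pull. Each arm is then a Markov chain with $O(N^2)$ states, whose rewards and transition probabilities are determined by the given moments. The indices of a finite chain can be found by linear programming (Chen and Katehakis, 1986).

For $n\le N$ let $\tilde\pi_n$ be the index rule for these chains and $\mathbf G_n$. It is optimal among strategies that use only the first $N$ outcomes of each arm. The last assertion of Lemma 4.1 therefore gives $D(\tilde\pi_n,\mathbf G_n)\le D_n$. Let $\mathcal T$ consist of $\tilde\pi_1,\cdots,\tilde\pi_N$ and their frozen versions. Through stage $N$ it has at most $N^2$ distinct members.

To compute $\ell_m(\tilde\pi_n)$ for $m\le N$, rank all pairs (arm, state) strictly by index, breaking ties in a fixed way. Let $T_j(p)$ be the number of pulls that arm $j$ needs to first reach a state of rank below $p$. Suppose $p$ is the lowest rank among the states of arm $i$ after $0,1,\cdots,l$ pulls. Then pull $l+1$ of arm $i$ occurs at stage

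$$l+1+\sum_{j\ne i}T_j(p).$$

Indeed, when arm $i$ is pulled in the state of rank $p$, every other arm is at its first state of lower rank. It remains there until arm $i$ falls below $p$. The law of each $T_j(p)$, and the joint law of $p$ and the state of arm $i$, are found by recursions on single arms. Independence and convolution then give $\ell_m(\tilde\pi_n)$. This determines $D_x(\tau)$ for $\tau\in\mathcal T$, and also $F(x)$, for all $x\le N$.

Form a graph on $\{0,\cdots,N\}$ with an arc $(s,t,\tau)$ for each $s<t$ and each of the distinct members $\tau$ of $\mathcal T$. Concatenations correspond to paths from $0$ to $N$, and their mixtures to unit flows $f$. We require

$$\sum_{s,t,\tau}f(s,t,\tau)\,D_{((n\wedge t)-s)^+}(\tau)\le2.719\,F(.582\,n),\qquad n\le N.$$

This linear program has polynomial size, and it is feasible by Theorem 2.1. By Lemma 4.2, the right side is at most $2.719\,\psi(.582)D_n\le3.59\,D_n$. The argument of Proposition 1.1 completes the proof. □

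**5. One-armed bandits.** Now let there be two arms. Arm $\mathcal L$ has known parameter $\lambda$, and arm $\mathcal R$ has parameter $\rho$ with distribution $R$. The following example is the classical rent-or-buy problem, and it gives the lower bounds for this section.

EXAMPLE 5.1. Let $K\ge2$ be an integer and let $0<\lambda<1$. Take $R(\{1\})=p=1-R(\{0\})$, where $(1-p)\lambda=Kp(1-\lambda)$. Put $v=p(1-\lambda)$. For any strategy $\tau$, the number $T$ of pulls of $\mathcal L$ before the first pull of $\mathcal R$ is independent of $\rho$. Hence

$$D_n(\tau)\ge v\,[E(n\wedge T)+KP(T<n)],\qquad\text{while}\quad D_n\le v\,(n\wedge K).$$

With $\beta=1-1/K$, it follows that

$$D(\tau,\mathbf G_K)\ge vE\Big[\sum_{m\le T}\beta^{m-1}+K\beta^T\Big]=vK.$$

If $\tau$ is $c$-universal, (1.1) now gives $K\le cK(1-\beta^K)$. The resulting lower bound on $c$ tends to $\kappa$ as $K\to\infty$.

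Suppose next that $\tau$ is nonrandomized. With probability at least $1-2K\lambda$, the first $2K$ outcomes of $\mathcal L$ are failures, and then $T\wedge2K$ takes a fixed value $t$. Choosing $n=(t+1)\wedge2K$ gives $c\ge(1-2K\lambda)(2-1/K)$. This can be made arbitrarily close to $2$.

The example also shows why discount sequences are required to be nonincreasing. For the weights $(0,1,0,\cdots)$ the minimal regret is $0$, and attaining it requires an initial pull of $\mathcal R$. That pull costs $KD_1$.

We shall show that the regret in every one-armed bandit is a sum of terms, each of which is no harder to control than this example.

Let $\Lambda_n(R)$ be the break-even value for $\mathbf U_n$. We use three facts about it (Bradt, Johnson and Karlin, 1956, Section 4; Berry and Fristedt, 1979, Section 2). An initial pull of $\mathcal R$ is optimal if $\lambda\le\Lambda_n(R)$, and one of $\mathcal L$ is optimal if $\lambda\ge\Lambda_n(R)$. The value $\Lambda_n(R)$ is nondecreasing in $n$. Finally, $\Lambda_1(R)$ is the mean of $R$.

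Let $R_i$ be the posterior after the first $i$ outcomes of $\mathcal R$. Define $N_0=0$ and

$$N_h=\inf\{i\ge0:\Lambda_{(h-i)\vee1}(R_i)\le\lambda\},\qquad h\ge1.$$

These stopping times are nondecreasing in $h$. Let $\sigma_h$ pull $\mathcal R$ exactly $N_h$ times and $\mathcal L$ thereafter. By the facts above, $\sigma_h$ is optimal for $\mathbf U_h$. If it is still pulling $\mathcal R$ at stage $h$, it continues for as long as the posterior mean exceeds $\lambda$. Put

$$h_i=\inf\{h\ge1:N_h>i\}.$$

This is the smallest $h$ for which $\sigma_h$ makes pull $i+1$ of $\mathcal R$. It is determined by the first $i$ outcomes, and it is nondecreasing in $i$.

THEOREM 5.1. *Draw $W$ once from the density $e^w/(e-1)$ on $(0,1)$. Put $T_1=0$, $T_\infty=\infty$, and*

$$T_h=\left\lfloor\frac W{\log(h/(h-1))}\right\rfloor,\qquad2\le h<\infty.$$

*For every $R$ and $\lambda$ the following strategy is $\kappa$-universal: "after $i$ pulls of $\mathcal R$ and $j$ pulls of $\mathcal L$, pull $\mathcal R$ if and only if $j\ge T_{h_i}$." With $T_h=h-1$ instead, the strategy is nonrandomized and $2$-universal. No smaller constant serves for all $R$ and $\lambda$ in either case.*

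For $h\ge1$ and integers $i,n\ge0$, define

$$b_{h,i}=E[\rho-\lambda;\ h_i=h],\qquad\omega_h=E[\rho-\lambda;\ N_{h-1}<\infty=N_h],$$

$$g_h(n)=\sum_{i=0}^{n-1}(\omega_h-b_{h,i}).$$

Here $\omega_h$ is the eventual gain per stage from replacing $\sigma_{h-1}$ by $\sigma_h$, and $g_h(n)$ is the cost through stage $n$ of securing that gain. They play the parts of rent and purchase price. Put $\omega=E(\rho-\lambda)^+$.

LEMMA 5.1. (i) *Each $\omega_h$ is nonnegative and each $g_h$ is nondecreasing.*

(ii) *We have $\sum_h\omega_h=\omega$, and*

$$D_n=\sum_{h\le n}g_h(n)+n\sum_{h>n}\omega_h.\tag{5.1}$$

(iii) *For $h\ge2$, $g_h(h-1)\ge(h-1)\omega_h$ and $g_h(h)\le h\omega_h$.*

PROOF. On $\{N_h=\infty\}$ the posterior mean exceeds $\lambda$ for all $i\ge h-1$. It converges almost surely to $\rho$, so $\rho\ge\lambda$ almost surely on this event. Thus $\omega_h\ge0$.

Since $\{h_i=h\}=\{N_{h-1}\le i<N_h\}$,

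$$\omega_h-b_{h,i}=E[\rho-\lambda;\ i<N_{h-1}<\infty=N_h]+E[\lambda-\rho;\ N_{h-1}\le i<N_h<\infty].$$

The first term is nonnegative for the reason just given. The event in the second term is determined at time $N_h$, when the posterior mean is at most $\lambda$. So that term is nonnegative too, and (i) is proved.

For any strategy,

$$D_n(\tau)=n\omega-E[(\rho-\lambda)\cdot(\text{number of pulls of $\mathcal R$ through stage }n)].\tag{5.2}$$

Since $\{N_h>i\}=\{h_i\le h\}$, this gives

$$D_n(\sigma_h)=n\Big(\omega-\sum_{j\le h}\omega_j\Big)+\sum_{j\le h}g_j(n).\tag{5.3}$$

Now $\sum_{j\le n}\omega_j=E[\rho-\lambda;N_n=\infty]\le\omega$. Taking $h=n$ in (5.3) therefore yields

$$0\le\omega-\sum_{j\le n}\omega_j\le D_n/n.$$

The right side tends to $0$, as is seen by pulling $\mathcal R$ for $\lceil\sqrt n\,\rceil$ stages and then keeping the arm of larger posterior mean. This proves (ii).

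By (5.3), $D_n(\sigma_h)-D_n(\sigma_{h-1})=g_h(n)-n\omega_h$. This difference is nonnegative at $n=h-1$, where $\sigma_{h-1}$ is optimal. It is nonpositive at $n=h$, where $\sigma_h$ is optimal. This is (iii). □

PROOF OF THEOREM 5.1. Let $c=\kappa$ for the first choice of $T_h$ and $c=2$ for the second. We first check that, for $2\le h<\infty$,

$$E(n\wedge T_h)+hP(T_h<n)\le cn,\qquad1\le n<h,\tag{5.4}$$

$$ET_h\le(c-1)(h-1).\tag{5.5}$$

Both are immediate when $T_h=h-1$. In the random case put $m=h-1$ and $q=1+1/m$. Since $q^m<e<q^{m+1}$, we have $T_h\le m$, and $P(T_h<n)=(q^n-1)/(e-1)$ for $n\le m$. Summing the geometric series, and using $q/(q-1)=h$, gives

$$E(n\wedge T_h)=\sum_{t=1}^nP(T_h\ge t)=\kappa n-hP(T_h<n),\qquad n\le m.$$

This is (5.4). Taking $n=m$ shows that (5.5) is equivalent to $hP(T_h<m)\ge m$, that is, to $q^{m+1}\ge e+1/m$. The standard inequality $q^{m+1/2}\ge e$ and the concavity of the square root give

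$$q^{m+1}\ge e\sqrt{1+1/m}\ge e+e(\sqrt2-1)/m>e+1/m.$$

So (5.5) holds.

Let $\tau$ be the strategy in the theorem. Since $T_{h_i}$ is nondecreasing in $i$, pull $i+1$ of $\mathcal R$ occurs at stage $i+1+T_{h_i}$. The variables $T_h$ are independent of $\rho$ and of the outcomes, and $\sum_h|b_{h,i}|\le1$. Hence (5.2) and Lemma 5.1(ii) give

$$\begin{aligned}D_n(\tau)&=\sum_{h=1}^\infty E\Big[n\omega_h-\sum_{0\le i<n-T_h}b_{h,i}\Big]\\&=\sum_{h=1}^\infty E\big[(n\wedge T_h)\,\omega_h+g_h((n-T_h)^+)\big].\end{aligned}\tag{5.6}$$

We compare (5.6) with (5.1) term by term. The terms with $h=1$ are equal and nonnegative.

If $h>n$, Lemma 5.1 gives $g_h((n-T_h)^+)\le h\omega_h\mathbf 1_{\{T_h<n\}}$. By (5.4), term $h$ of (5.6) is at most $cn\omega_h$.

If $2\le h\le n$, Lemma 5.1 gives $(h-1)\omega_h\le g_h(h-1)\le g_h(n)$. By (5.5), term $h$ is at most

$$(c-1)(h-1)\omega_h+g_h(n)\le c\,g_h(n).$$

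Thus $D_n(\tau)\le cD_n$ for all $n$, and Proposition 1.1 applies. Example 5.1 shows that neither constant can be reduced. □
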